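\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\eqd}{\overset{\mathcal D}{=}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Uniform Convergence of Interpolators, One Sample at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of \citet{KZSS}, which bounds the risk
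of all interpolators in a hypothesis class by its Gaussian width, with leading constant one.
Earlier proofs pass through the Gaussian Minimax Theorem. Ours follows the set of
interpolators as the samples arrive, and computes the effect of one sample by a change of
variables in the plane. It quotes no comparison, concentration or random matrix theorem.
The bound also improves: two of its three terms disappear, and the constant $66$ becomes $24$.
\end{abstract}

\section{Introduction}

A linear predictor can fit noisy training labels exactly and still have nearly optimal
population error \citep{BLLT}. \citet{ZSS} proposed to explain this by a bound that is uniform
over all low-norm predictors with zero training error. Since the risk should converge to a
positive noise level, such a bound proves consistency only if its leading constant is exactly
one. \citet{KZSS} obtained this constant for Gaussian data and every compact hypothesis class.

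Their proof, like those of its later generalizations \citep{ZKSS,Moreau,SqrtLip}, rests on the
Gaussian Minimax Theorem (GMT) of \citet{Gordon85} and \citet{TOH}. One writes the worst-case
risk as a max-min problem, truncates it to compact domains, compares it with an auxiliary
problem, and analyzes that problem on an intersection of concentration events. The reason for
the sharp constant lies inside the comparison theorem.

In this work, we derive the constant directly. Each training sample imposes one Gaussian linear
equation on the interpolators. We show that one such equation lowers the squared Gaussian
supremum of any nonempty compact set of unit vectors by at least a $\chi^2_1$ variable, in the
sense of distributions. Applying this $n$ times gives the theorem. The complete proof occupies
Appendices~\ref{apdx:prelim} and~\ref{apdx:uc}, about two pages in all.

\section{Problem Formulation}

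\paragraph{Notation.}
For a compact set $S \subset \R^m$, let $h_S(x) = \max_{u \in S} |\ip{u}{x}|$, with
$h_\emptyset = 0$. We write $U \preceq V$ if $\Pr(U \ge s) \le \Pr(V \ge s)$ for all $s \in \R$,
and $U \eqd V$ for equality in distribution. For positive semidefinite $A$, let
$\norm{x}_A = \norm{A^{1/2}x}_2$.

\paragraph{Data model.}
As in \citet{KZSS}, the matrix $X \in \R^{n \times d}$ has rows $X_i$, and
\begin{equation}\label{eqn:model}
  Y = Xw^* + \xi, \qquad X_i \overset{iid}{\sim} N(0,\Sigma), \qquad \xi \sim N(0,\sigma^2 I_n),
\end{equation}
with $\xi$ independent of $X$ and any $w^* \in \R^d$. The training error and the risk of $w$ are
\[
  \hat L(w) = \tfrac1n \norm{Y - Xw}_2^2, \qquad L(w) = \sigma^2 + \norm{w - w^*}_\Sigma^2 .
\]
We call $w$ an \emph{interpolator} if $\hat L(w) = 0$. A supremum of $L$ over no interpolators
is $-\infty$.

\section{Generic Uniform Convergence Guarantee}

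The statement involves two notions from \citet{KZSS}.

\begin{defn}
A compact set $S \subset \R^m$ has \emph{Gaussian width} $W(S) = \E h_S(H)$, where
$H \sim N(0,I_m)$, and \emph{radius} $\rad(S) = \max_{u \in S}\norm{u}_2$.
\end{defn}

\begin{defn}[Covariance splitting]
The notation $\Sigma = \Sigma_1 \oplus \Sigma_2$ means that $\Sigma_1$ and $\Sigma_2$ are
positive semidefinite matrices with orthogonal ranges and sum $\Sigma$.
\end{defn}

\begin{theorem}[Main generalization bound]\label{thm:main}
Assume \eqref{eqn:model}. Let $\cK \subset \R^d$ be compact, $\Sigma = \Sigma_1 \oplus \Sigma_2$,
$0 < \delta \le 1/4$ and $C_1 \ge 24$, and suppose that
\[
  \beta := C_1\left(\sqrt{\frac{\log(1/\delta)}{n}} + \sqrt{\frac{\rank(\Sigma_1)}{n}}\right) \le 1 .
\]
Then, with probability at least $1-\delta$,
\begin{equation}\label{eqn:main}
  \sup_{w \in \cK,\ \hat L(w) = 0} L(w) \le \frac{1+\beta}{n}\, W(\Sigma_2^{1/2}\cK)^2 .
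\end{equation}
\end{theorem}

Theorem 1 of \citet{KZSS} asserts, for some $C_1 \le 66$ and under the same hypotheses, the
upper bound
\[
  \frac{1+\beta}{n}\left[ W(\Sigma_2^{1/2}\cK)
  + \left(\rad(\Sigma_2^{1/2}\cK) + \norm{w^*}_{\Sigma_2}\right)\sqrt{2\log(32/\delta)} \right]^2 .
\]
The extra terms are nonnegative, so their theorem follows in full from Theorem~\ref{thm:main}.

\section{Application: Norm Balls}

If $\cK$ is the ball of radius $B$ in a norm with dual $\norm{\cdot}_*$, then
$W(\Sigma_2^{1/2}\cK) = B\E\norm{\Sigma_2^{1/2}H}_*$. In the Euclidean case this is at most
$B\sqrt{\Tr(\Sigma_2)}$. Substituting into \eqref{eqn:main} gives the following.

\begin{corollary}\label{cor:balls}
Let $\Sigma_2$, $\delta$ and $\beta \le 1$ be as in Theorem~\ref{thm:main}. For any norm
$\norm{\cdot}$ and any $B \ge 0$, with probability at least $1-\delta$,
\[
  \sup_{\norm{w} \le B,\ \hat L(w)=0} L(w)
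  \le (1+\beta)\frac{\bigl(B\E\norm{\Sigma_2^{1/2}H}_*\bigr)^2}{n} .
\]
For the Euclidean norm, the right side is at most $(1+\beta)B^2\Tr(\Sigma_2)/n$.
\end{corollary}

\paragraph{Relationship to \citet{KZSS}.}
Their Corollaries 2 and 3 need $B \ge \norm{w^*}$ and a large effective rank of $\Sigma_2$;
Corollary~\ref{cor:balls} needs neither. With $\Sigma_1 = 0$ it gives, for Gaussian data, the
bound predicted by \citet{ZSS} with relative error of order $n^{-1/2}$, where their Corollary 1
has $n^{-1/4}$. Their proof of the main theorem uses an extension of the GMT, a truncation
limit, and Gaussian, spherical and Wishart concentration. Of these we keep only one Gaussian
tail bound, in a weak form that we prove in a few lines.

\paragraph{Relationship to \citet{ZKSS}.}
The simplest earlier proof that we know of is the one through ``optimistic rates,'' which gives
$C_1 = 32$ and also covers predictors with positive training error. It still requires the GMT,
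a truncation argument and an analysis of the auxiliary problem. We borrow its treatment of
$\Sigma_1$ by the Cauchy--Schwarz inequality. The idea of moving the signal direction into the
low-dimensional part appears in \citet{Moreau,SqrtLip}.

\paragraph{Relationship to \citet{Gordon88}.}
Up to constants, Lemma~\ref{lem:escape} below is Gordon's ``escape through a mesh'' theorem,
and our final step adapts the standard passage from that theorem to Milman's low $M^*$ estimate.
It is this passage that removes the radius term. Gordon deduced the escape theorem from his
comparison inequality. Our main contribution is to replace that inequality by
Lemma~\ref{lem:one}, which we have not seen elsewhere.

\paragraph{Relationship to geometric approaches.}
For convex cones, the Steiner and kinematic formulas tie random sections to chi-squared laws
\citep{ALMT,MT}; \citet{AL} compare this theory with Gordon's. Lemma~\ref{lem:one} is in the
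same spirit, but it allows nonconvex sets and uses no intrinsic volumes. Both of its tools are
classical: the rotation of a Gaussian pair is due to Maurey and Pisier \citep{Pisier}, and
integration over the exterior of a plane convex set by means of its tangent lines goes back to
\citet{Crofton}; see also \citet{Santalo}. \citet{KP} also replace Gaussian comparison by
geometry, in a study of minimum-norm interpolators with isotropic covariates.

\section{Proof Sketch}

Viewing the noise as one more feature, we can write $Y - Xw = Zv(w)$, where $Z$ is a standard
Gaussian matrix and $\norm{v(w)}_2^2 = L(w)$. Let $S$ consist of the directions of those $v(w)$
with $w \in \cK$ and $L(w) \ge r^2$. Its width is at most
$\sqrt{\rank(\Sigma_1)+1} + W(\Sigma_2^{1/2}\cK)/r$. It therefore suffices to show that
$\ker Z$ is likely to miss $S$ once $\sqrt n$ is a little larger than $W(S)$.

Consider a single row $G$ of $Z$, and an independent Gaussian vector $H$. Map $\conv(S \cup -S)$
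to the plane by $u \mapsto (\ip{u}{H},\ip{u}{G})$, and let $p$ and $\rho$ be the support and
radial functions of the image. Then $p(0) = h_S(H)$. The points of $S \cap G^\perp$ land on the
horizontal axis, so $\rho(0) \ge h_{S \cap G^\perp}(H)$. The area of the image can be written in
two ways:
\[
  \frac12\int_0^{2\pi}\rho^2 \,d\theta = \frac12\int_0^{2\pi}\bigl(p^2 - (p')^2\bigr)\,d\theta .
\]
Because $S$ consists of unit vectors, $p'(\theta)$ is standard normal. Taking expectations and
using rotation invariance,
\[
  \E h_{S\cap G^\perp}(H)^2 \le \E h_S(H)^2 - 1 .
\]
Thus each row costs at least one unit for as long as the set is nonempty, and the initial budget
is about $W(S)^2$. This is where the constant one comes from. For a high-probability statement,
the full proof weights the area by $e^{-\lambda\norm{x}_2^2/2}$, which identifies the whole law
of $\rho(0)$.

\section{Discussion}

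The sharp uniform bound for interpolators reduces to a fact about a random convex set in the
plane, and depends on the class only through its width. We have not revisited the separate
bounds of \citet{KZSS} on the norm of the minimal-norm interpolator; they can be combined with
Corollary~\ref{cor:balls} as before. Our induction uses exact interpolation, and it would be
interesting to find a version that also gives the optimistic rates of \citet{ZKSS}.

\begin{thebibliography}{99}
\small

\bibitem[Amelunxen and Lotz(2014)]{AL}
D.~Amelunxen and M.~Lotz (2014). Gordon's inequality and condition numbers in conic
optimization. arXiv:1408.3016.

\bibitem[Amelunxen et~al.(2014)]{ALMT}
D.~Amelunxen, M.~Lotz, M.~B. McCoy and J.~A. Tropp (2014). Living on the edge: phase
transitions in convex programs with random data. \emph{Information and Inference} 3.

\bibitem[Bartlett et~al.(2020)]{BLLT}
P.~L. Bartlett, P.~M. Long, G.~Lugosi and A.~Tsigler (2020). Benign overfitting in linear
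regression. \emph{Proceedings of the National Academy of Sciences} 117.

\bibitem[Crofton(1868)]{Crofton}
M.~W. Crofton (1868). On the theory of local probability, applied to straight lines drawn at
random in a plane. \emph{Philosophical Transactions of the Royal Society of London} 158.

\bibitem[Evans and Gariepy(1992)]{EG}
L.~C. Evans and R.~F. Gariepy (1992). \emph{Measure Theory and Fine Properties of Functions}.
CRC Press.

\bibitem[Gordon(1985)]{Gordon85}
Y.~Gordon (1985). Some inequalities for Gaussian processes and applications.
\emph{Israel Journal of Mathematics} 50.

\bibitem[Gordon(1988)]{Gordon88}
Y.~Gordon (1988). On Milman's inequality and random subspaces which escape through a mesh in
$\R^n$. \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1317.

\bibitem[Koehler et~al.(2021)]{KZSS}
F.~Koehler, L.~Zhou, D.~J. Sutherland and N.~Srebro (2021). Uniform convergence of
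interpolators: Gaussian width, norm bounds and benign overfitting. \emph{NeurIPS}.
arXiv:2106.09276.

\bibitem[Kur and Pathak(2026)]{KP}
G.~Kur and R.~Pathak (2026). Minimum norm interpolation via the local theory of Banach spaces:
the role of Gaussianity. arXiv:2607.07694.

\bibitem[McCoy and Tropp(2014)]{MT}
M.~B. McCoy and J.~A. Tropp (2014). From Steiner formulas for cones to concentration of
intrinsic volumes. \emph{Discrete \& Computational Geometry} 51.

\bibitem[Pisier(1986)]{Pisier}
G.~Pisier (1986). Probabilistic methods in the geometry of Banach spaces.
\emph{Probability and Analysis}, Lecture Notes in Mathematics 1206.

\bibitem[Santal\'o(1976)]{Santalo}
L.~A. Santal\'o (1976). \emph{Integral Geometry and Geometric Probability}. Addison-Wesley.

\bibitem[Thrampoulidis et~al.(2015)]{TOH}
C.~Thrampoulidis, S.~Oymak and B.~Hassibi (2015). Regularized linear regression: a precise
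analysis of the estimation error. \emph{COLT}.

\bibitem[Zhou et~al.(2020)]{ZSS}
L.~Zhou, D.~J. Sutherland and N.~Srebro (2020). On uniform convergence and low-norm
interpolation learning. \emph{NeurIPS}.

\bibitem[Zhou et~al.(2021)]{ZKSS}
L.~Zhou, F.~Koehler, D.~J. Sutherland and N.~Srebro (2021). Optimistic rates: a unifying theory
for interpolation learning and regularization in linear regression. arXiv:2112.04470.

\bibitem[Zhou et~al.(2022)]{Moreau}
L.~Zhou, F.~Koehler, P.~Sur, D.~J. Sutherland and N.~Srebro (2022). A non-asymptotic Moreau
envelope theory for high-dimensional generalized linear models. arXiv:2210.12082.

\bibitem[Zhou et~al.(2023)]{SqrtLip}
L.~Zhou, Z.~Dai, F.~Koehler and N.~Srebro (2023). Uniform convergence with square-root
Lipschitz loss. arXiv:2306.13188.

\end{thebibliography}

\appendix

\section{Preliminaries}\label{apdx:prelim}

\paragraph{Facts from analysis.}
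We use three textbook facts. The Laplace transform of a nonnegative random variable determines
its law. A Lipschitz function on $\R^m$ is differentiable almost everywhere. Finally, if
$\Psi:\R^2\to\R^2$ is locally Lipschitz, and $A \subset \R^2$ and $f \ge 0$ are Borel, then the
change of variables formula holds:
\begin{equation}\label{eqn:cov}
  \int_{\R^2} f(x)\,\#\{z \in A : \Psi(z) = x\}\,dx = \int_A f(\Psi(z))\,|\det D\Psi(z)|\,dz .
\end{equation}
For the last two, see \citet[Sections 3.1 and 3.3]{EG}.

\paragraph{Rotating a Gaussian pair.}
In Lemmas~\ref{lem:rotate}--\ref{lem:escape}, $S \subset \R^m$ is a nonempty compact set of unit
vectors. Let $G,H \sim N(0,I_m)$ and $g \sim N(0,1)$ be independent, and put
\[
  H_\theta = H\cos\theta + G\sin\theta, \qquad p(\theta) = h_S(H_\theta).
\]
Both $h_S$ and $p$ are Lipschitz. The next lemma is the argument of Maurey and Pisier
\citep{Pisier}.

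\begin{lemma}\label{lem:rotate}
For each $\theta$, the derivative $p'(\theta)$ exists almost surely and
$(p(\theta),p'(\theta)) \eqd (h_S(H),g)$. Moreover,
$\Pr(h_S(H) \ge W(S) + t) \le e^{-t^2/5}$ for all $t \ge 0$.
\end{lemma}

\begin{proof}
Suppose that $h_S$ is differentiable at $x$, and pick $u \in S \cup -S$ with
$h_S(x) = \ip{u}{x}$. Then $x$ minimizes $h_S - \ip{u}{\cdot}$, so $\nabla h_S(x) = u$ is a unit
vector. Now $H_\theta$ and its derivative $H'_\theta$ are independent standard Gaussian vectors.
Hence $p'(\theta) = \ip{\nabla h_S(H_\theta)}{H'_\theta}$ almost surely, and this is $N(0,1)$
conditionally on $H_\theta$, which proves the first claim.

Since $h_S(G) - h_S(H) = \int_0^{\pi/2}p'(\theta)\,d\theta$, Jensen's inequality, first in $H$
and then in $\theta$, gives
\[
  \E e^{\lambda(h_S(G) - W(S))} \le \E e^{\lambda\int_0^{\pi/2}p'(\theta)\,d\theta}
  \le \frac2\pi\int_0^{\pi/2}\E e^{\pi\lambda p'(\theta)/2}\,d\theta = e^{\pi^2\lambda^2/8}.
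\]
Markov's inequality with $\lambda = 4t/\pi^2$ bounds the tail by
$e^{-2t^2/\pi^2} \le e^{-t^2/5}$.
\end{proof}

\section{Uniform Convergence Bound: Proof of Theorem~\ref{thm:main}}\label{apdx:uc}

We begin with the effect of a single Gaussian equation.\footnote{By compactness, the quantities
$h_{S \cap G^\perp}(H)$, $\rho(\theta)$ and $h_{S_j}(H)$ below are upper semicontinuous
functions of the angle and the Gaussian vectors involved, and so are measurable.}
When $S$ is the unit sphere of a $k$-dimensional subspace, the following lemma is the identity
$\chi^2_{k-1} + \chi^2_1 \eqd \chi^2_k$.

\begin{lemma}[One equation]\label{lem:one}
It holds that $h_{S\cap G^\perp}(H)^2 + g^2 \preceq h_S(H)^2$.
\end{lemma}

\begin{proof}
Let $e_\theta = (\cos\theta,\sin\theta)$, and define
\[
  C = \conv\{\pm(\ip{u}{H},\ip{u}{G}) : u \in S\} \subset \R^2,
  \qquad \rho(\theta) = \max\{s \ge 0 : se_\theta \in C\}.
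\]
The set $C$ is compact and convex, contains $0$, and satisfies
$\max_{c \in C}\ip{c}{e_\theta} = p(\theta)$. Its law is rotation invariant, so
$\rho(\theta) \eqd \rho(0)$. If $u \in S \cap G^\perp$, then $(|\ip{u}{H}|,0) \in C$, and hence
$h_{S\cap G^\perp}(H) \le \rho(0)$. It is therefore enough to prove that
\begin{equation}\label{eqn:identity}
  \rho(0)^2 + g^2 \eqd h_S(H)^2 .
\end{equation}

Fix $G$ and $H$, and parametrize the support lines of $C$ by
\[
  \Psi(\theta,y) = p(\theta)e_\theta + ye'_\theta, \qquad (\theta,y) \in [0,2\pi)\times\R .
\]
In the orthonormal basis $(e_\theta,e'_\theta)$ we have $\Psi = (p,y)$,
$\partial_\theta\Psi = (p'-y,\,p)$ and $\partial_y\Psi = (0,1)$. Thus
$\norm{\Psi}_2^2 = p^2+y^2$ and, almost everywhere, $|\det D\Psi| = |p'-y|$.

A point $x$ has one preimage for each $\theta$ such that $\max_{c \in C}\ip{c-x}{e_\theta} = 0$.
If $x$ is interior to $C$, there is no such $\theta$. If $x \notin C$, there are exactly two:
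the set $C-x$ generates a closed sector of angle less than $\pi$ (possibly a ray), and the
solutions $e_\theta$ are the outer normals of its two sides. The boundary of $C$ has area zero.
Apply \eqref{eqn:cov} to $f(x) = e^{-\lambda\norm{x}_2^2/2}$ with $\lambda > 0$, and evaluate its
left side $2\int_{\R^2\setminus C}f$ in polar coordinates:
\[
  \frac2\lambda\int_0^{2\pi}e^{-\lambda\rho(\theta)^2/2}\,d\theta
  = \int_0^{2\pi}e^{-\lambda p(\theta)^2/2}\int_\R e^{-\lambda y^2/2}\,|p'(\theta)-y|\,dy\,d\theta .
\]
Taking expectations, by Tonelli's theorem and Lemma~\ref{lem:rotate},
\[
  \frac2\lambda\,\E e^{-\lambda\rho(0)^2/2}
  = \E e^{-\lambda h_S(H)^2/2}\cdot\int_\R e^{-\lambda y^2/2}\,\E|g-y|\,dy .
\]
The last integral equals
$\sqrt{2\pi/\lambda}\;\E|N(0,1+1/\lambda)| = \frac2\lambda\sqrt{1+\lambda}$. Since
$\E e^{-\lambda g^2/2} = 1/\sqrt{1+\lambda}$, the two sides of \eqref{eqn:identity} have the same
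Laplace transform.
\end{proof}

Next we impose $n$ equations in turn.

\begin{lemma}[Many equations]\label{lem:escape}
Let $Z \in \R^{n\times m}$ have i.i.d.\ $N(0,1)$ entries. If $t \ge 0$ and
$W(S) + 2 + t \le \sqrt n$, then $\Pr(S \cap \ker Z \ne \emptyset) \le 2e^{-t^2/5}$.
\end{lemma}

\begin{proof}
Let $Z_1,\dots,Z_n$ be the rows of $Z$, and take $H \sim N(0,I_m)$ and
$g_1,\dots,g_n \sim N(0,1)$ independent of $Z$ and of each other. Put $S_0 = S$,
$S_j = S_{j-1}\cap Z_j^\perp$ and
\[
  V_j = h_{S_j}(H)^2 + \sum_{i=1}^j g_i^2\,\mathbf 1\{S_{i-1}\ne\emptyset\}.
\]
Condition on $(Z_i,g_i)_{i<j}$, which fixes $S_{j-1}$ and the first $j-1$ terms of the sum. If
$S_{j-1}$ is empty, then $V_j = V_{j-1}$. Otherwise Lemma~\ref{lem:one}, applied to $S_{j-1}$
with $(G,g) = (Z_j,g_j)$, gives $V_j \preceq V_{j-1}$ conditionally. Averaging, we get
$V_n \preceq \dots \preceq V_0 = h_S(H)^2$.

On the event $S_n \ne \emptyset$, which is independent of the $g_i$, we have
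$V_n \ge \sum_{i=1}^n g_i^2$. So for every $s$,
\[
  \Pr(S\cap\ker Z \ne \emptyset)\,\Pr(\chi_n^2 \ge s) \le \Pr(h_S(H)^2 \ge s).
\]
Take $s = (\sqrt n-2)^2$. As $\sqrt n \ge 2$, we have $s \le n - 2\sqrt n$. The variable
$\chi^2_n$ has mean $n$ and variance $2n$, so Chebyshev's inequality gives
$\Pr(\chi^2_n \ge s) \ge 1/2$. The right side is at most $e^{-t^2/5}$ by
Lemma~\ref{lem:rotate}.
\end{proof}

It remains to apply this to the directions of the predictors with large risk.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $k = \rank(\Sigma_1)$, $\ell = \log(1/\delta) \ge 1$ and $\epsilon = \beta/4 \le 1/4$, so
that $\epsilon\sqrt n \ge 6(\sqrt k + \sqrt\ell)$. Let $Z \in \R^{n\times(1+d)}$ have i.i.d.\
$N(0,1)$ entries. We may realize $\xi$ as $\sigma$ times its first column, and $X$ as its
remaining block times $\Sigma^{1/2}$. Then
\[
  Y - Xw = Zv(w) \quad\text{and}\quad L(w) = \norm{v(w)}_2^2,
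  \qquad\text{where } v(w) = \bigl(\sigma,\ \Sigma^{1/2}(w^*-w)\bigr).
\]
Fix $r > r_0 := W(\Sigma_2^{1/2}\cK)/((1-\epsilon)\sqrt n)$, and consider the compact set
\[
  S = \bigl\{v(w)/\norm{v(w)}_2 : w \in \cK,\ L(w) \ge r^2\bigr\}.
\]
An interpolator in $\cK$ with $L(w) \ge r^2$ exists exactly when $S$ meets $\ker Z$. We show that
this has probability at most $\delta$, and may assume that $S \neq \emptyset$.

Let $P$ be the orthogonal projection onto the span of $v(0)$ and
$\{0\}\times\operatorname{range}(\Sigma_1)$, which has dimension at most $k+1$, and let
$Q = I-P$. Because $\Sigma^{1/2} = \Sigma_1^{1/2}+\Sigma_2^{1/2}$, we have
$Qv(w) = -Q(0,\Sigma_2^{1/2}w)$. With $T = \{0\}\times\Sigma_2^{1/2}\cK$ and
$H \sim N(0,I_{1+d})$, splitting $H = PH + QH$ gives
\[
  h_S(H) \le \norm{PH}_2 + h_T(QH)/r .
\]
Here $\E\norm{PH}_2 \le \sqrt{k+1} \le \sqrt k+1$. Also $QH = \E[H \mid QH]$ and $h_T$ is convex,
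so Jensen's inequality gives $\E h_T(QH) \le \E h_T(H) = W(\Sigma_2^{1/2}\cK)$. Therefore
\[
  W(S) + 2 + 3\sqrt\ell \le (1-\epsilon)\sqrt n + \sqrt k + 3 + 3\sqrt\ell \le \sqrt n .
\]
By Lemma~\ref{lem:escape} with $t = 3\sqrt\ell$, the set $S$ meets $\ker Z$ with probability at
most $2\delta^{9/5} \le \delta$, since $\delta \le 1/4$.

As $r \downarrow r_0$, these events increase to the event that some interpolator in $\cK$ has
$L(w) > r_0^2$. So with probability at least $1-\delta$, every interpolator in $\cK$ satisfies
\[
  L(w) \le \frac{W(\Sigma_2^{1/2}\cK)^2}{(1-\epsilon)^2\,n}
  \le \frac{1+\beta}{n}\,W(\Sigma_2^{1/2}\cK)^2 .
\]
The last step uses $(1-\epsilon)^{-2} \le 1+4\epsilon$ on $[0,1/4]$, which holds at both
endpoints and hence throughout by convexity.
\end{proof}

\end{document}
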